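\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}

\title{\LARGE \bf Structural Hurwitz stability of a biochemical network\\
does not rule out oscillations or chaos, even with mass-action kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study biochemical networks that are \emph{structurally Hurwitz}: their Jacobian is Hurwitz at every positive state, for every choice of monotonic kinetics. If the associated generalised Petri net is finite, such a network has no positive periodic orbit. We show that finiteness cannot be dropped. An explicit open bimolecular network with 16 species is structurally Hurwitz and has a unique, locally exponentially stable equilibrium for all mass-action rate constants. Yet, for an open set of these constants, it also has an attracting limit cycle. Six species suffice with general monotonic kinetics. Moreover, every $C^1$ map of a ball into its interior can be approximated, up to additional contracting directions, by a return map of a structurally Hurwitz bimolecular mass-action network, whose size depends on the map and on the accuracy. Networks in this class can therefore have any finite number of attracting cycles, as well as chaotic invariant sets. The constructions use irreversible reactions and widely separated rate constants.
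\end{abstract}

\section{Introduction and Motivation}

The reactions of a biochemical network are usually much better known than their rates. A central aim of structural analysis is therefore to decide, from the reactions alone, whether the concentrations must settle to an equilibrium.

One approach looks for a Lyapunov function that is valid for all monotonic kinetics \cite{BG14,AA16,BG17,AAS23}. Blanchini, Devia and Giordano \cite{BDG21} proved that a unitary network has a structural polyhedral Lyapunov function exactly when an associated generalised Petri net (GPN), in which token numbers can be negative, has finite reachable sets. This test gives global conclusions. However, it treats the rate derivatives as arbitrary functions of time, so a network might fail it because of switching patterns that no fixed kinetics can produce.

A second approach, going back to Clarke \cite{Clarke80}, examines the eigenvalues of all the Jacobians that are compatible with the reactions \cite{ABP14,BCCG20,VS24,Vassena26}. Its most favourable outcome is that all of them are Hurwitz. Then no kinetics can give multiple positive equilibria, an unstable one, or a Hopf bifurcation.

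It is natural to ask whether this outcome already excludes sustained oscillations, so that an infinite GPN would only reflect the conservativeness of the first test. This is a structural version of the Markus--Yamabe problem \cite{MY60}. For a single vector field, the Markus--Yamabe conjecture is true in the plane \cite{Gutierrez95} and false in higher dimensions \cite{Barabanov88,BL96,CEGHM97}. Recent counterexamples with periodic orbits include polynomial fields in $\R^3$ \cite{CR26} and a linear-threshold network \cite{Sabau26}. In those examples the Hurwitz property depends on the numerical values of the coefficients. The structural hypothesis is much stronger, since each rate derivative ranges independently over $(0,\infty)$. General methods for realising polynomial systems by reactions \cite{Wilhelm00,Plesa24} do not settle the question either, because they say nothing about the resulting network at other parameter values. We are not aware of any earlier structurally Hurwitz network with a periodic orbit.

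This paper answers the question in the negative, through the following results.

\begin{itemize}
\item We identify a class of open networks that are structurally Hurwitz, and remain so under diffusion and under pinning of any set of nodes, although their GPN can be infinite (Section \ref{sec:class}).
\item We exhibit two bimolecular networks in this class that have an attracting limit cycle: one with 6 species and monotonic kinetics, and one with 16 species and mass-action kinetics (Section \ref{sec:osc}).
\item We show that the return maps of bimolecular mass-action networks in this class approximate every $C^1$ map of a ball into its interior, up to contracting directions. Arbitrarily many attracting cycles and chaotic invariant sets follow (Section \ref{sec:univ}).
\end{itemize}

Several of our tools are classical. The stability proof uses the half-plane property of passive electrical circuits \cite{COSW04}. Fast intermediates and large concentration offsets are standard devices for realising differential equations chemically \cite{Wilhelm00,Plesa24}, and singular perturbations are routinely used to lift oscillations to larger networks \cite{Banaji18}. Here each such step must also preserve the Hurwitz property for \emph{all} kinetics.

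\section{Problem Formulation}

We work with systems of the form
\begin{equation}\label{sys}
\dot x=Sg(x)+g_0,
\end{equation}
with concentrations $x\in\R^n_+$, stoichiometric matrix $S$, reaction rates $g$ and constant inflows $g_0\in\R^n_+$. The following assumptions place us within the setting of \cite{BDG21}.

\begin{assumption}
The network is \emph{unitary}: $S_{ij}\in\{-1,0,1\}$. Species $X_i$ is a \emph{reactant} of reaction $j$ if $S_{ij}=-1$, and a \emph{product} if $S_{ij}=1$.
\end{assumption}

\begin{assumption}\label{as:kin}
Each $g_j$ is a nonnegative $C^1$ function of the reactants of reaction $j$ only, and it vanishes exactly when one of them is absent. At positive states, its derivative with respect to each reactant is positive.
\end{assumption}

Kinetics that satisfy Assumption \ref{as:kin} are called \emph{admissible}. An example is \emph{mass action}, where $g_j$ is a positive constant times the product of the reactant concentrations. A network is \emph{bimolecular} if each reaction has at most two reactants and at most two products. It is \emph{open} if each species has a positive inflow and an outflow $X_i\to\emptyset$. The remaining reactions are called \emph{internal}, and they are the only ones that we list. Inflows are counted among the rate constants.

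At a positive state, the Jacobian of \eqref{sys} factors as $BDC$ \cite{BG14}. There is one index $k$ for each reaction $j$ and each of its reactants $X_i$. The $k$th column of $B$ is $B_k=S_j$, the $k$th row of $C$ is $C_k^\top=e_i^\top$, and $D$ is diagonal with $D_k=\partial g_j/\partial x_i>0$.

\begin{definition}
The network is \emph{structurally Hurwitz} if $BDC$ is Hurwitz for every positive diagonal matrix $D$.
\end{definition}

In such a network every positive equilibrium is locally exponentially stable. There is at most one, since integrating the Jacobian along a segment gives $Sg(x)-Sg(\bar x)=BDC(x-\bar x)$ for some positive diagonal $D$.

The transitions of the GPN are the matrices $\Phi_k=I+B_kC_k^\top$, acting on integer token vectors. If every token vector has a finite orbit, there is a structural polyhedral Lyapunov function \cite{BDG21}. If $BDC$ is also structurally non-singular, then $\dot z=BD(t)Cz$ is asymptotically stable whenever $D(t)$ stays between positive bounds \cite{BG17}. Taking $z=\dot x$ shows that \eqref{sys} then has no positive non-constant periodic orbit. A structurally Hurwitz oscillator must therefore have an infinite GPN. Ours are built around the following motif.

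\begin{example}\label{ex:pump}
The \emph{pump} is the network
\begin{equation}\label{pump}
X\to X',\qquad X'\to X+Y,\qquad X+Y\to\emptyset .
\end{equation}
Place one token at $X$ and send it three times around the loop $X\to X'\to X$. This leaves one token at $X$ and three at $Y$. Clearing $Y$ through the last reaction leaves $-2$ tokens at $X$ and none elsewhere. Repeating the sequence gives $(-2)^k$ tokens, so the GPN is infinite.
\end{example}

Throughout, an \emph{attracting cycle} is a non-constant periodic orbit whose nontrivial Floquet multipliers all lie in the open unit disc.

\section{A Class of Structurally Hurwitz Networks}\label{sec:class}

\begin{definition}
A network is \emph{passive} if $\det(\Lambda-BDC)\neq0$ for every positive diagonal $D$ and every complex $\Lambda=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$ with $\mathrm{Re}\,\lambda_i>0$ for all $i$.
\end{definition}

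\begin{lemma}\label{lem:glue}
(i) For a passive network, all the principal minors of $\Lambda-BDC$ are nonzero.
(ii) The union of two passive networks that share at most one species, and no reaction, is passive.
\end{lemma}

\begin{proof}
(i) As $\lambda_i\to+\infty$, the function $\det(\Lambda-BDC)/\lambda_i$ converges to the principal minor that omits index $i$, locally uniformly in the other variables. This minor is a nonzero polynomial, so by Hurwitz's theorem it has no zero in the product of open right half-planes. The argument can be repeated for further indices.

(ii) The case of disjoint networks is immediate. Let $X_1$ be the shared species, write the Jacobian as the sum $J_1+J_2$ of the two contributions, and suppose that $(\Lambda-J_1-J_2)z=0$. If $z_1\neq0$, the numbers $(J_1z)_1/z_1$ and $(J_2z)_1/z_1$ add up to $\lambda_1$, so one of them has positive real part. Using it in place of $\lambda_1$ contradicts the passivity of the corresponding network. Hence $z_1=0$, and part (i), applied to each network, gives $z=0$.
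\end{proof}

A \emph{block} is a single reaction, a pair of mutually reverse reactions, or a pump.

\begin{lemma}\label{lem:block}
Every block is passive.
\end{lemma}

\begin{proof}
For a reaction or a reversible pair, $BDC$ has rank one and diagonal entries $-v_i\leq0$. Thus $\det(\Lambda-BDC)=\det\Lambda\cdot(1+\sum_iv_i/\lambda_i)$, and the last factor has positive real part.

For the pump, with the species ordered as $X,X',Y$,
$$
\Lambda-BDC=\begin{bmatrix}
\lambda_1+D_1+D_3&-D_2&D_4\\
-D_1&\lambda_2+D_2&0\\
D_3&-D_2&\lambda_3+D_4
\end{bmatrix}.
$$
Set $\alpha_1=D_2/(\lambda_2+D_2)$ and $\alpha_2=\lambda_3/(\lambda_3+D_4)$. Eliminating the last two variables shows that the determinant is
$$
(\lambda_2+D_2)(\lambda_3+D_4)\big[\lambda_1+D_1(1-\alpha_1\alpha_2)+D_3\alpha_2\big].
$$
Since $|\alpha_1|<1$, $|\alpha_2|<1$ and $\mathrm{Re}\,\alpha_2>0$, the bracket has positive real part.
\end{proof}

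\begin{definition}
A \emph{module} is a network whose internal reactions can be partitioned into blocks so that the bipartite graph joining each block to its species is a forest. A network is a \emph{cascade} if its species can be partitioned into ordered groups such that:
\begin{itemize}
\item each internal reaction takes all its reactants from one group, and has products only in that group or in later ones;
\item each group forms a module with the reactions that consume its species, once the products in later groups are deleted.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:hurwitz}
Every open cascade is structurally Hurwitz. More generally, let $A$ be a principal submatrix of $BDC$, for any positive diagonal $D$. Then $\Theta^{-1}(A-\Delta)$ is Hurwitz for all diagonal matrices $\Theta\succ0$ and $\Delta\succeq0$.
\end{theorem}

\begin{proof}
The blocks of a module can be ordered so that each shares at most one species with the union of its predecessors. By Lemmas \ref{lem:glue} and \ref{lem:block}, their union is passive. The Jacobian $J$ of the internal reactions of a cascade is block triangular, with the Jacobians of the modules on the diagonal. Hence these reactions also form a passive network.

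We have $BDC=J-O$, where the positive diagonal matrix $O$ comes from the outflows. Restrict $J$ and $O$ to the indices of $A$. An eigenvalue $\lambda$ of $\Theta^{-1}(A-\Delta)$ satisfies $\det(\lambda\Theta+\Delta+O-J)=0$. By Lemma \ref{lem:glue}(i), this is impossible if $\mathrm{Re}\,\lambda\geq0$.
\end{proof}

Here $\Theta$ represents arbitrary time constants, $\Delta$ represents a spatial diffusion mode or a local feedback, and passing to a principal submatrix represents holding some concentrations fixed.

The next lemma will show that the stable equilibrium actually exists in our mass-action examples.

\begin{lemma}\label{lem:eq}
Suppose that the species of an open cascade have integer levels such that each internal reaction is of one of two types:
\begin{itemize}
\item[(a)] it has no more products than reactants, and no product has a lower level than a reactant;
\item[(b)] it reads $X'\to X+W$, where $X$ and $X'$ have the same level and $W$ has a higher one.
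\end{itemize}
Then, for all mass-action rate constants, all solutions are bounded and there is exactly one equilibrium, which is positive.
\end{lemma}

\begin{proof}
Let $V=\sum_i\theta^{\ell_i}x_i$, where $\ell_i$ is the level of $X_i$ and $0<\theta<1$. Reactions of type (a) do not increase $V$. For small $\theta$, the gain due to those of type (b) is at most half of the loss due to the outflows of their reactants. Thus $\dot V\leq c_1-c_2V$ with $c_1,c_2>0$. All large simplices $\{x\geq0:V\leq c\}$ are positively invariant, and each contains an equilibrium by Brouwer's theorem. The inflows make every equilibrium positive, and Theorem \ref{th:hurwitz} gives uniqueness.
\end{proof}

\section{Oscillations in Structurally Hurwitz Networks}\label{sec:osc}

Let $\mathcal N_6$ be the open network formed by two pumps and one annihilation reaction:
\begin{equation}\label{N6}
X_i\to X_i',\quad X_i'\to X_i+Y_i,\quad X_i+Y_i\to\emptyset\quad(i=1,2),\qquad X_1+X_2\to\emptyset .
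\end{equation}
Let $\mathcal N_{16}$ be the open network
\begin{equation}\label{N16}
\begin{gathered}
X_i\to X_i',\quad X_i'\to X_i+Y_i,\quad X_i+Y_i\to\emptyset,\quad Y_i+Z_i\to\emptyset\quad(i=1,2),\\
X_1\rightleftharpoons V_1,\quad X_2\rightleftharpoons V_2,\quad X_1\rightleftharpoons V_3,\quad V_1+V_2\to\emptyset,\\
V_k+Z_{k+2}\to\emptyset\quad(k=1,2,3),\qquad V_1+Z_6\to\emptyset,\quad V_3+Z_7\to\emptyset .
\end{gathered}
\end{equation}

\begin{theorem}\label{th:osc}
(i) The networks $\mathcal N_6$ and $\mathcal N_{16}$ are structurally Hurwitz. For all mass-action rate constants, each has exactly one equilibrium.

(ii) For some admissible kinetics and inflows, $\mathcal N_6$ has a positive attracting cycle.

(iii) For a non-empty open set of mass-action rate constants, $\mathcal N_{16}$ has a positive attracting cycle.
\end{theorem}

Both networks are modules. Part (i) thus follows from Theorem \ref{th:hurwitz} and Lemma \ref{lem:eq}, with $Y_1,Y_2$ at level $1$ and all other species at level $0$. To prove parts (ii) and (iii), we find an attracting cycle in a four-dimensional limit system and lift it to the networks.

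\subsection{The limit oscillator}

In a suitable limit, a pump behaves as the undamped oscillator $\dot u=-y$, $\dot y=u$. We couple two such oscillators, and give the first a weak nonlinear storage and a weak saturating leak:
\begin{equation}\label{core}
\begin{aligned}
\frac{d}{dt}\Big[u_1-\frac{\kappa}{1+u_1}\Big]&=-y_1-\gamma+\frac{\kappa\mu}{\beta+u_1},&\qquad\dot y_1&=u_1,\\
\dot u_2&=-y_2-\gamma,&\dot y_2&=u_2,
\end{aligned}
\end{equation}
where $\gamma=(1+u_1)(1+u_2)-1$.

\begin{proposition}\label{prop:core}
Let $\mu=27\beta^4/800$. For every sufficiently small $\beta>0$, and then every sufficiently small $\kappa>0$, system \eqref{core} has an attracting cycle on which $|u_1|,|u_2|<\beta$.
\end{proposition}

\begin{proof}
Set $p=u_1-u_2$, $q=y_1-y_2$, $s=u_1+u_2$ and $\sigma=y_1+y_2$, so that $\gamma=s+(s^2-p^2)/4$.

\emph{The unperturbed cycles.} For $\kappa=0$ the system is
$$
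\dot p=-q,\quad\dot q=p,\qquad\dot s=-\sigma-2s-\tfrac12(s^2-p^2),\quad\dot\sigma=s .
$$
Take $p=r\cos t$ and $q=r\sin t$. The linear part of the $(s,\sigma)$ equations has the double eigenvalue $-1$, and the forcing $p^2/2$ has period $\pi$. By the implicit function theorem, for small $r$ these equations have an exponentially stable $\pi$-periodic solution that depends smoothly on $r^2$ and vanishes at $r=0$. To leading order $\ddot s+2\dot s+s=p\dot p=-\frac12r^2\sin2t$, whence
\begin{equation}\label{sr}
s=\frac{r^2}{50}(4\cos2t+3\sin2t)+O(r^4).
\end{equation}
This gives a family of $2\pi$-periodic orbits $\Gamma_r$. On each of them, a time shift by $\pi$ changes the sign of $p$ and exchanges $u_1$ and $u_2$.

\emph{The energy balance.} For any $\kappa$, the function $E=(p^2+q^2)/2$ satisfies
$$
\dot E=\kappa\,p\Big[\frac{d}{dt}\frac1{1+u_1}+\frac{\mu}{\beta+u_1}\Big].
$$
Let $M(r)$ be the average over $\Gamma_r$ of the expression that multiplies $\kappa$, and write $\langle\cdot\rangle$ for such averages. Integrating by parts and using the shift by $\pi$, we get
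\begin{equation}\label{mel}
M(r)=\frac12\Big\langle\frac{p\dot p}{(1+u_1)(1+u_2)}\Big\rangle-\frac\mu2\Big\langle\frac{p^2}{(\beta+u_1)(\beta+u_2)}\Big\rangle .
\end{equation}
Now $1/(1+\gamma)=1-s+p^2/4+O(r^4)$ and $\langle p\dot p\rangle=\langle p^3\dot p\rangle=0$. By \eqref{sr}, the first term of \eqref{mel} is
$$
-\tfrac12\langle p\dot p\,s\rangle+O(r^6)=\tfrac{3}{400}r^4+O(r^6).
$$

Put $r=2\beta\sqrt a$ with $0<a<1$. Then $u_{1,2}=\pm\beta\sqrt a\cos t+O(\beta^2)$. Since $\langle(1-a\cos^2t)^{-1}\rangle=(1-a)^{-1/2}$, we obtain
$$
\lim_{\beta\to0}\frac{M(2\beta\sqrt a)}{\beta^4}=M_0(a):=\frac3{25}a^2-\frac{27}{400}\Big(\frac1{\sqrt{1-a}}-1\Big),
$$
with $C^1$ convergence on compact subsets of $(0,1)$. We have $M_0(3/4)=0$ and $M_0'(3/4)=-9/100$. For small $\beta$ there is therefore $r_*$ with $M(r_*)=0$ and $M'(r_*)<0$, and $|u_1|,|u_2|<\beta$ on $\Gamma_{r_*}$. Fix such a $\beta$.

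\emph{The perturbed cycle.} On the section $\{q=0,\ p>0\}$ use the coordinates $E$ and $\zeta=(s,\sigma)$. Near $\Gamma_{r_*}$ the return map has the form
$$
(E,\zeta)\mapsto\big(E+\kappa\,m(E,\zeta,\kappa),\ Q(E,\zeta,\kappa)\big),
$$
with $m$ and $Q$ smooth. For $\kappa=0$ it has a curve of fixed points $(E,\zeta_0(E))$. Along this curve the eigenvalues of $\partial_\zeta Q$ lie in the open unit disc, and $m=2\pi M(\sqrt{2E})$. The implicit function theorem, applied first to $Q=\zeta$ and then to $m=0$, gives a fixed point for small $\kappa$.

Two of its multipliers remain in the open unit disc. For $\kappa=0$ the third equals $1$, with left eigenvector $(1,0)$ and right eigenvector $(1,\zeta_0')$. It therefore becomes $1+2\pi\kappa M'(r_*)/r_*+O(\kappa^2)$, which lies in $(0,1)$ for small $\kappa>0$.
\end{proof}

\subsection{Persistence of return maps}

We state the lifting argument in a form that also serves in Section \ref{sec:univ}. Let $\Ball^d$ be the closed Euclidean unit ball of $\R^d$.

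\begin{definition}\label{def:sim}
Let $f$ be a $C^1$ map of $\Ball^d$ into its interior, and let $0<\varrho<1$ and $\delta>0$. A smooth $n$-dimensional system \emph{$(\varrho,\delta)$-simulates} $f$ if it has an embedded transversal section $\Sigma\cong\Ball^d\times\Ball^{n-d-1}$ whose first-return map sends $\Sigma$ into its interior and is at $C^1$ distance less than $\delta$ from
$$
(\xi,\eta)\mapsto(f(\xi),L\eta)
$$
for some matrix $L$ with $\|L\|\leq\varrho$. The compact set swept by the forward orbits from $\Sigma$ is the \emph{working region}. For a reaction network, we require it to lie in the open positive orthant.
\end{definition}

If $d=0$ and $\delta<1-\varrho$, the return map is a contraction, so there is an attracting cycle. Conversely, an attracting cycle gives a simulation with $d=0$, for some $\varrho<1$ and every $\delta>0$. It suffices to choose coordinates in which the linearised return map has norm less than $1$, and to shrink the section.

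\begin{lemma}\label{lem:persist}
Consider the smooth system
\begin{equation}\label{sp}
\dot x=F(x,z,\epsilon),\qquad\epsilon^\nu\dot z=G(x,z,\epsilon),
\end{equation}
where $\nu$ is a positive integer and $z$ may be absent. Let $z^*$ be a smooth function such that $G(x,z^*(x),0)=0$ and $\partial_zG(x,z^*(x),0)$ is Hurwitz. If the reduced system $\dot x=F(x,z^*(x),0)$ $(\varrho,\delta)$-simulates $f$, then so does \eqref{sp} for all small $\epsilon>0$. The new working region can be taken in any prescribed neighbourhood of the graph of $z^*$ over the old one.
\end{lemma}

This standard consequence of Fenichel's theory is proved in the appendix. We apply it finitely many times in succession. \emph{Each application has its own parameter $\epsilon$, which is fixed before the next application.} The last claim of the lemma ensures that strict positivity conditions are preserved.

\subsection{Six species with monotonic kinetics}

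\begin{proof}[Proof of Theorem \ref{th:osc}(ii)]
The cycle of \eqref{core} persists if $\dot u_2$ is replaced by $(1+\kappa')\dot u_2$, with $\kappa'>0$ small. Set $c_1(u)=1-\kappa/(1+u)$ and $c_2(u)=1+\kappa'u$. Near the cycle, these functions are positive and have positive derivatives.

Take $N$ large. Let $X_i$, $X_i'$ and $Y_i$ have concentrations $1+u_i$, $x_i'$ and $(N+y_i)/\epsilon$. Near the cycle, with $x_i'$ near $c_i(u_i)$, choose the rates
$$
\begin{array}{ll@{\qquad}ll}
X_i\to X_i':&(1+u_i)/\epsilon,&X_i'\to X_i+Y_i:&(1+c_i^{-1}(x_i'))/\epsilon,\\
X_i+Y_i\to\emptyset:&(1+\epsilon u_i)(N+y_i),&X_1+X_2\to\emptyset:&(1+u_1)(1+u_2),\\
Y_i\to\emptyset:&1/\epsilon+N+y_i,&X_1\to\emptyset:&N-\kappa\mu/(\beta+u_1).
\end{array}
$$
Let the inflows of $X_1$ and $X_2$ be $2N+1$ and $N+1$. The derivatives of $u_1+x_1'$ and $u_2+x_2'$ are then the right-hand sides of the two balance equations in \eqref{core}, up to $O(\epsilon)$. Moreover,
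$$
\dot y_i=c_i^{-1}(x_i')+O(\epsilon),\qquad\epsilon\dot x_i'=u_i-c_i^{-1}(x_i').
$$
Lemma \ref{lem:persist}, with slow variables $u_i+x_i'$ and $y_i$, yields an attracting cycle. It persists when the missing inflows and outflows are added with small rates.

Each rate above is a product of functions of one concentration, and each factor is positive with positive derivative on a compact subinterval of $(0,\infty)$. Extending the factors to $[0,\infty)$, with positive derivative and value $0$ at $0$, gives admissible kinetics.
\end{proof}

\subsection{Mass-action kinetics}\label{subsec:ma}

It is convenient to pass through an intermediate class. A \emph{relaxed cascade} is the mass-action system of a cascade, modified as follows.
\begin{itemize}
\item[(R1)] In each pump, $X'$ and its two reactions are replaced by a production term $kx$, $k>0$, in the equation of $Y$.
\item[(R2)] In a block other than a pump, a reactant concentration $x$ may be replaced by $x-x^\circ$, with a constant \emph{offset} $x^\circ>0$.
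\item[(R3)] Outflows may be missing. The inflow of a species, now called its \emph{source}, may be any real polynomial in the concentrations of earlier groups.
\end{itemize}
All concentrations and all factors $x-x^\circ$ must be positive on the working region.

\begin{lemma}\label{lem:relax}
If a bimolecular relaxed cascade $(\varrho,\delta)$-simulates $f$, then so does some open bimolecular cascade, for a non-empty open set of mass-action rate constants.
\end{lemma}

\begin{proof}
Each of the following replacements is an instance of Lemma \ref{lem:persist}.

\emph{Step 1: offsets.} Given a species $X$ and one of its offsets $x^\circ$, add to its group a species $V$ with concentration $\epsilon v$. In all blocks where $X$ has this offset, replace $X$ by $V$ and $x-x^\circ$ by $v$. Add $X\rightleftharpoons V$ with net rate $(x-v)/\epsilon$, and add $x^\circ/\epsilon$ and $-x^\circ/\epsilon$ to the sources of $X$ and $V$, respectively. These new terms cancel in the equation of the slow variable $\tilde x=x+\epsilon v$, while
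$$
\epsilon^2\dot v=\tilde x-x^\circ-v+O(\epsilon).
$$
The reduced system is the original one. In the graph of the module, one vertex has been split into two vertices joined through a new block, so the graph is still a forest.

\emph{Step 2: negative sources.} Suppose that the terms with negative coefficient in the source of $X$ add up to $-\psi\neq0$. Then $\psi>0$ on the working region. Delete these terms. Add to the group of $X$ a species $Z$ with concentration $\epsilon z$ and source $\psi$, and the reaction $X+Z\to\emptyset$ with rate $xz$. Since $\epsilon\dot z=\psi-xz$, this rate reduces to $\psi$.

\emph{Step 3: nonlinear sources.} Suppose that the source of $W$ contains a term $kx\psi$, where $k>0$ and $\psi$ is a non-constant monomial. Insert a new group $\{P_1,P_2\}$ immediately before that of $W$, and replace the term by the reaction $P_1+P_2\to W$ with rate $kp_1p_2$. Choose the sources and outflows of the new species so that
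$$
\epsilon\dot p_1=x-p_1-\epsilon kp_1p_2,\qquad\epsilon\dot p_2=\psi-p_2-\epsilon kp_1p_2 .
$$
The new sources have lower degree than the term removed. After finitely many repetitions, all sources are affine with nonnegative coefficients.

\emph{Step 4: linear production.} Consider a term $kx$ in the equation of $W$, coming from a source or from (R1). Add to the group of $X$ a species $X'$ with concentration $\epsilon x'$. Replace the term by the reactions $X\to X'$ and $X'\to X+W$, with rates $kx$ and $x'$, so that $\epsilon\dot x'=kx-x'$. For a term from (R1), this restores the pump. For a source term, $W$ lies in a later group, so the module of $X$ only gains the block $X\rightleftharpoons X'$.

\emph{Step 5.} Add the missing inflows and outflows with small rate constants.

The result is an open bimolecular cascade with mass-action kinetics. The simulation persists under small changes of all its rate constants.
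\end{proof}

Three more substitutions turn the terms of \eqref{core} into those of a relaxed cascade. Each is again an instance of Lemma \ref{lem:persist}, whatever the rest of the system is. The variable $u$ is the concentration of a species $X$ minus a constant.

\emph{(S1) Leak.} Consider a term $c/(\beta+u)$ in the balance of $u$, with $c>0$ and $\beta+u>0$ on the working region. Choose $0<\theta<\min(\beta+u)$. Add a species $Z$ with concentration $\epsilon z$, source $c/\theta$ and outflow rate $\theta z$, and the reaction $X+Z\to\emptyset$ with rate $(\beta+u-\theta)z$. Then $\epsilon\dot z=c/\theta-(\beta+u)z$, so this rate reduces to $c/\theta-c/(\beta+u)$. Together with a source $c/\theta$ for $X$, it replaces the given term.

\emph{(S2) Storage.} Consider a balance $\frac{d}{dt}[u-\kappa/(1+u)]=F$, with $1+u>0$. Replace it by $\dot u=F$, and add a species $Z$ with concentration $z$, the reaction $X+Z\to\emptyset$ with rate $(1+u)z/\epsilon$, and a source $\kappa/\epsilon$ for both $X$ and $Z$. The slow variable $\tilde u=u-z$ satisfies $\dot{\tilde u}=F$, and
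$$
\epsilon\dot z=\kappa-(1+\tilde u+z)z .
$$
The right-hand side vanishes at $z=\kappa/(1+u)$, where its derivative in $z$ is $-(1+u)-z<0$.

\emph{(S3) Pump.} Consider a term $-y$ in the equation of $u$, where $\dot y=u$. Choose $N>\max|y|$, and let $X$ and $Y$ have concentrations $x=u+1/\epsilon$ and $(N+y)/\epsilon$. With rate constant $\epsilon^2$, the reaction $X+Y\to\emptyset$ has rate $\rho=(1+\epsilon u)(N+y)$. Give $X$ the source $N$. Give $Y$ the source $-1/\epsilon^2$ and the production term $x/\epsilon$ of (R1). The term $-y$ is then replaced by $N-\rho=-y+O(\epsilon)$, and $\dot y=u-\epsilon\rho$. This is a regular perturbation.

\begin{proof}[Proof of Theorem \ref{th:osc}(iii)]
Start from the cycle in Proposition \ref{prop:core}. Apply (S1) and (S2) at $X_1$, calling the new species $Z_7$ and $Z_6$, respectively. Then apply (S3) at $X_1$ and $X_2$. The terms $-\gamma$ come from $X_1+X_2\to\emptyset$, with rate $(1+u_1)(1+u_2)$, and from two unit sources. We obtain a relaxed cascade with one group, in which only $Y_1$ and $Y_2$ have negative sources.

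There are three offsets, corresponding to the factors $1+u_1$, $1+u_2$ and $\beta+u_1-\theta$. Step 1 of Lemma \ref{lem:relax} introduces $V_1,V_2,V_3$, which have negative sources. Step 2 introduces $Z_1,\dots,Z_5$, Step 3 is not needed, and Step 4 introduces $X_1',X_2'$. The resulting network is \eqref{N16}.
\end{proof}

\section{Arbitrary Return Maps}\label{sec:univ}

We now use the oscillator as a clock. It drives a second module through a prescribed sequence of transfers, much as one chooses a sequence of transitions in the GPN.

\begin{theorem}\label{th:univ}
There is a constant $\varrho\in(0,1)$ with the following property. For every $d\geq1$, every $C^1$ map $f$ of $\Ball^d$ into its interior and every $\delta>0$, there is an open bimolecular unitary network such that:
\begin{itemize}
\item[(i)] it is a cascade, hence structurally Hurwitz;
\item[(ii)] for all mass-action rate constants, its solutions are bounded and it has exactly one equilibrium, which is locally exponentially stable;
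\item[(iii)] for a non-empty open set of mass-action rate constants, it $(\varrho,\delta)$-simulates $f$.
\end{itemize}
\end{theorem}

\subsection{A programmable module}

Consider \emph{registers} $w_0,\dots,w_K$, connected to a hub $h$ that carries an ideal pump:
\begin{equation}\label{machine}
\begin{aligned}
\dot w_0&=b_0h-a_0w_0+\frac1{1+w_0}-1,\qquad w_0>-1,\\
\dot w_k&=b_kh-a_kw_k+c_k,\qquad k=1,\dots,K,\\
\dot h&=-y+\sum_{k=0}^K(a_kw_k-b_kh),\qquad\dot y=h .
\end{aligned}
\end{equation}
The inputs are $a_k(t),b_k(t)\geq0$ and $c_k(t)\in\R$. Write $\xi=(w_1,\dots,w_d)$, and collect the other state variables in $\zeta$.

\begin{lemma}\label{lem:program}
Let $P:\R^d\to\R^d$ be a polynomial map and let $\delta>0$. There are $K$, $T$ and continuous $T$-periodic inputs, with $a_k,b_k>0$, such that the time-$T$ map of \eqref{machine} is defined for $\|\xi\|\leq1$, $\|\zeta\|\leq1/2$ and is there within $\delta$ of $(\xi,\zeta)\mapsto(P(\xi),0)$ in the $C^1$ norm.
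\end{lemma}

\begin{proof}
The following operations are $C^1$ limits of flow maps with constant inputs, on compact sets where $w_0$ remains above $-1$. Inputs that are not mentioned are zero.
\begin{itemize}
\item \emph{Load} a fraction $\theta\in[0,1]$ of $w_k$ into $h$. Use $a_k=\lambda/\tau$ for a time $\tau\to0$, which gives $\theta=1-e^{-\lambda}$. The value $\theta=1$ is a further limit. In the same way, $b_k$ \emph{unloads} $h$ into $w_k$.
\item \emph{Add} a constant to $w_k$, $k\geq1$, through a short pulse of $c_k$.
\item \emph{Wait} for a time $t$. This rotates $(h,y)$ by the angle $t$ and applies to $w_0$ the flow $\varphi_t$ of $\dot w=-w/(1+w)$.
\item \emph{Flush} into $w_k$, $k\geq1$, by keeping $b_k=c>0$ for a long time. Then $h,y,w_0$ tend to zero exponentially, with their derivatives with respect to the initial state. Since $w_k-cy$ is conserved, $w_k$ is replaced by $w_k-cy$.
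\end{itemize}
Our sequence begins with a flush into a register $w_k$ with $k>d$. After that $h=y=w_0=0$, and each subroutine below restores this condition.

Load a fraction $\theta$ of $w_k$, wait for a time $\pi/2$, and flush into $w_l$, where $k,l\geq1$. This removes $\theta w_k$ from register $k$ and adds $-c\theta w_k$ to register $l$. With $l=k$ and $\theta=1$, it multiplies $w_k$ by an arbitrary negative number. Doing so twice gives any positive multiplier, and omitting the wait gives the multiplier $0$. With $l\neq k$ and $\theta=1/2$, and with suitable multiplications of $w_k$ before and after, it adds any multiple of $w_k$ to $w_l$ and leaves $w_k$ unchanged. Hence every affine map of $(w_1,\dots,w_K)$ is available. In particular, we can copy registers and clear the auxiliary ones.

Next, move $w_k$ to $w_0$ through the hub, wait for a unit time, and move it back. If $w_k>-1$, this applies $\varphi_1$ to $w_k$. Since $\varphi_1(w)=e^{-1}w+(e^{-1}-e^{-2})w^2+O(w^3)$,
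$$
\frac{\varphi_1(\epsilon w)-e^{-1}\epsilon w}{(e^{-1}-e^{-2})\epsilon^2}\longrightarrow w^2\qquad(\epsilon\to0)
$$
in $C^1$ on compact sets. This way of extracting a square is familiar from approximation by neural networks \cite{KL20}. Squares and affine maps generate products, hence all polynomials. With enough registers, a finite sequence of operations therefore approximates $(P(\xi),0)$ in $C^1$ as closely as we wish.

By the chain rule, so does the time-$T$ map for some piecewise constant inputs. System \eqref{machine} is affine in its inputs. By Gronwall's inequality, the time-$T$ map and its derivative depend continuously on the inputs in $L^1(0,T)$. We may thus replace the inputs by continuous periodic ones with $a_k,b_k>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
Fix once and for all an attracting cycle of \eqref{core}. On a local section, choose coordinates $\chi$, centred at the cycle, in which the linearised return map $L_0$ has norm $\varrho<1$.

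\emph{An autonomous system.} Approximate $f$ in $C^1$ by a polynomial map $P$, and apply Lemma \ref{lem:program}. Multiply the vector field \eqref{core} by a constant, so that its cycle has least period $T$. This leaves $L_0$ unchanged, and only multiplies all rates and sources of the clock by a common factor.

The periodic inputs are now continuous functions on the cycle. By the Stone--Weierstrass theorem, they can be approximated there uniformly by polynomials in $(u_1,u_2,y_1,y_2)$. Substitute these polynomials in \eqref{machine}. Those for $a_k$ and $b_k$ are positive near the cycle.

Equations \eqref{core} and \eqref{machine} now form an autonomous system. On the section of the clock, use the coordinates $\xi$ and $\eta=(2\zeta,\chi/r)$. As $r\to0$, the return map converges in $C^1$ to the product of $L_0$ and the time-$T$ map of \eqref{machine} along the cycle. If all approximations are close enough, the system therefore $(\varrho,\delta)$-simulates $f$, with $L=\mathrm{diag}\{0,L_0\}$.

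\emph{A relaxed cascade.} Choose $R>1$ larger than $|h|$ and all $|w_k|$ on the working region. Let $W_k$ have concentration $w_k+R$, and let $H$ be the species of the hub. Replace the transfer $a_kw_k-b_kh$ by the reversible pair
$$
W_k+E_k\rightleftharpoons H+F_k,\qquad\text{with net rate}\quad\rho_k=e_k(w_k+R)-f_k(h+R).
$$
Here $E_k,F_k$ are new species, with concentrations $e_k,f_k$. Their sources and outflows are chosen so that
$$
\epsilon\dot e_k=a_k-e_k-\epsilon\rho_k,\qquad\epsilon\dot f_k=b_k-f_k+\epsilon\rho_k .
$$
The net rate reduces to $a_kw_k-b_kh+R(a_k-b_k)$. We cancel its last term by polynomial sources for $W_k$ and $H$, so Lemma \ref{lem:persist} applies.

Next, apply (S1) at $W_0$ and (S3) at $H$, and apply (S1)--(S3) to the clock as in Section \ref{subsec:ma}. The clock is the first group, and the other species form the second. The graph of the second group is a tree centred at $H$. Its sources are polynomials in the concentrations of the first group, because $u_i$ and $y_i$ are affine functions of them. We have a bimolecular relaxed cascade, and Lemma \ref{lem:relax} gives (i) and (iii).

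\emph{The equilibrium.} In the final network, give level $2\ell$ to the species of the $\ell$th group. Raise this to $2\ell+1$ for the species $Y$ of each pump, and for any intermediates attached to it in Step 4. The reactions $X'\to X+W$ are then of type (b) in Lemma \ref{lem:eq}, and all other internal reactions are of type (a). This proves (ii).
\end{proof}

\begin{corollary}
For every $k\geq1$, there is an open, bimolecular, structurally Hurwitz network that, for a non-empty open set of mass-action rate constants, has at least $k$ attracting cycles and a return map with topological entropy at least $\log2$.
\end{corollary}

\begin{proof}
Take $d=1$ and $k+2$ disjoint closed intervals in $(-1/2,1/2)$. Choose $f$ that sends each of the first $k$ intervals to its own midpoint, and maps each of the last two, $I_0$ and $I_1$, monotonically onto $[-3/4,3/4]$. Apply Theorem \ref{th:univ} with $\delta$ small.

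For each of the first $k$ intervals $I$, the return map is a contraction of $I\times\Ball^{n-2}$ into itself. Its $k$ fixed points give $k$ distinct attracting cycles.

The image of any curve that crosses $I_0\times\Ball^{n-2}$ or $I_1\times\Ball^{n-2}$ in the $\xi$ direction crosses both sets. By compactness, every infinite binary itinerary is realised. The return map thus has a compact positively invariant set that factors onto the full shift on two symbols.
\end{proof}

\subsection{Interpretation of the results}

The pump has two properties that seem to pull in opposite directions. With constant derivatives it is passive, so it cannot destabilise an equilibrium of an open cascade. With a suitable timing of its transfers it amplifies, as the token count in Example \ref{ex:pump} and the multiplications in Lemma \ref{lem:program} show. Theorem \ref{th:osc} shows that fixed mass-action kinetics can supply such a timing by themselves.

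These oscillations cannot be found by following a branch of equilibria, since that branch never bifurcates. They appear only after a finite perturbation of the concentrations.

The results also bear on the choice of nodes for pinning control. A test based on the eigenvalues of the Jacobian reports that $\mathcal N_{16}$ needs no pinning, although the network can oscillate. The GPN test of \cite{BDG21} requires a pinned node in each pump, by Example \ref{ex:pump}, and two nodes are enough. Indeed, turning $X_1$ and $X_2$ into black holes leaves only inflows, conversions, degradations and pairwise annihilations, none of which increases the $1$-norm of the token vector. The remaining Jacobian is structurally non-singular by Theorem \ref{th:hurwitz}. Hence, by \cite{BDG21}, for any given positive bounds on $D$, a sufficiently strong feedback on $X_1$ and $X_2$ makes the differential inclusion exponentially stable.

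\section{Concluding Discussion}

We have shown that a unitary network can have a Hurwitz Jacobian at every positive state, for every admissible kinetics, and still have an attracting cycle under bimolecular mass-action kinetics. Networks with this property can approximate any $C^1$ map of a ball into its interior as a return map, up to contracting directions. Structural local stability therefore does not imply global convergence. Tests that follow the dynamics along trajectories, such as finiteness of the GPN or the non-oscillation criterion of \cite{AAS20}, provide a guarantee that the structural Hurwitz test does not.

Our networks are open and contain irreversible reactions, and the pump relies on an implicit supply of material. The rate constants come from successive perturbation arguments, and we have not estimated how far apart they must be. It remains open whether similar examples exist among fully reversible networks, or among networks whose Jacobians have only real eigenvalues. The least number of species in a structurally Hurwitz oscillator is also unknown to us.

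\appendix
\section*{Proof of Lemma \ref{lem:persist}}

We use Fenichel's theorem on slow manifolds and their stable fibres in the following form \cite{Fenichel79,Jones95}. Let $x$ range over a neighbourhood of a compact set, here the working region. There is $r_0>0$ such that, for $\|z-z^*(x)\|\leq r_0$ and small $\epsilon$, a change of coordinates $(x,z)\mapsto(\hat x,\hat z)$ brings \eqref{sp} to
$$
\dot{\hat x}=\hat F(\hat x,\epsilon),\qquad\epsilon^\nu\dot{\hat z}=A(\hat x,\hat z,\epsilon)\hat z .
$$
The change of coordinates has any prescribed finite smoothness, jointly with $\epsilon$, and equals $(x,z-z^*(x))$ at $\epsilon=0$. Moreover, $\hat F(\cdot,0)$ is the reduced vector field and $A(x,0,0)=\partial_zG(x,z^*(x),0)$.

Let $H(x)$ solve the Lyapunov equation for $A(x,0,0)$. For small $r_0$ and $\epsilon$, the function $\hat z^\top H(\hat x)\hat z$ shows that $\hat z(t)=O(r_0e^{-ct/\epsilon^\nu})$ for some $c>0$. Apply the same function to the variational equation, and decrease $c$ if necessary. The first derivatives of $\hat z(t)$ with respect to time and to the initial state are then $O(\epsilon^{-\nu}e^{-ct/\epsilon^\nu})$ on bounded time intervals.

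Use the coordinates $x$ and $\omega=(z-z^*(x))/r$, where $r\in(0,r_0)$ is small and fixed, and consider initial states with $\|\omega\|\leq1$. Let $\phi_t$ be the reduced flow. As $\epsilon\to0$, the flow of \eqref{sp} converges in $C^1$ to $(t,x,\omega)\mapsto(\phi_t(x),0)$, for $t$ in compact subsets of $(0,\infty)$. Its $x$ component converges uniformly down to $t=0$.

Let $\Pi$ be the return map of the reduced system on $\Sigma$. For small $r$ and $\epsilon$, the vector $F$ remains transversal to $\Sigma$ throughout the initial layer, so no return occurs at small times. By uniform convergence and compactness, none occurs until a time close to the reduced return time. There the implicit function theorem gives a unique return. The first-return map on $\Sigma\times\{\|\omega\|\leq1\}$ thus converges in $C^1$ to $(x,\omega)\mapsto(\Pi(x),0)$.

Finally, restrict the section to $\|(\eta,\omega)\|\leq1$ and replace $L$ by $\mathrm{diag}\{L,0\}$. The interior condition and the accuracy bound in Definition \ref{def:sim} are strict, so they hold for small $\epsilon$. The claim on the working region follows by taking first $r$ and then $\epsilon$ small. If $z$ is absent, the same argument needs only smooth dependence on parameters. \hfill$\square$

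\end{document}
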